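\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rc}{\rho_{\mathrm{c}}}

\begin{document}

\begin{center}
\large\bf How much parameter schedules can improve the local rate of Nesterov's accelerated gradient method for $C^2$ Polyak--\L{}ojasiewicz functions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\textbf{Abstract.} Feng and Yuan proved that Nesterov's method with the best constant parameters converges locally with factor $\rc=1-2/\sqrt{3\kappa+1}$ on $C^2$ Polyak--\L{}ojasiewicz functions. Here $\kappa=L/\mu$, and $[\mu,L]$ contains the nonzero eigenvalues of the Hessian at the minimizer. We determine how far this worst-case factor can be lowered by two kinds of time-varying parameters. If every stepsize--momentum pair lies in their stability region, or if the stepsize is fixed and the momentum lies in $[0,1]$, the optimal factor is $\rc-\Theta(\kappa^{-5/6})$ as $\kappa\to\infty$. If the stepsize is fixed and the momentum is any nonnegative sequence, we find the optimal factor in closed form for every $\kappa>1$. It equals $1-\sqrt{27/(8\kappa)}+O(1/\kappa)$ and is approached by periodic schedules with stepsize $9/(8L+\mu)$. The upper bounds hold on the whole function class. The lower bounds hold already on quadratics, and they extend to adaptive rules such as restarts while the iteration count is below the dimension.

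\vspace{6pt}
\textbf{Keywords:} Nesterov's accelerated gradient method, Polyak--\L{}ojasiewicz inequality, momentum schedules, lower bounds

\vspace{6pt}
\textbf{MSC codes.} 65K05, 90C26, 41A17
\par}

\section{Introduction}

Let $f:\R^d\to\R$ be of class $C^2$, and consider the problem of finding a local minimizer of $f$. Starting from $x^0,x^1\in\R^d$, Nesterov's accelerated gradient method (NAG) \cite{Nesterov} computes, for $n\ge1$,
\begin{equation}\label{NAG}
y^n=x^n+\beta_n(x^n-x^{n-1}),\qquad x^{n+1}=y^n-\alpha_n\nabla f(y^n).
\end{equation}
We call the sequence $\sigma=(\alpha_n,\beta_n)_{n\ge1}$ of stepsizes $\alpha_n>0$ and momentum parameters $\beta_n\ge0$ a \emph{schedule}.

Suppose that $f$ satisfies the Polyak--\L{}ojasiewicz (PL) inequality near a local minimizer $x_*$, and that the nonzero eigenvalues of $\nabla^2f(x_*)$ lie in $[\mu,L]$. Put $\kappa=L/\mu$. Feng and Yuan \cite{FY} proved local linear convergence of NAG for every constant pair $(\alpha,\beta)$ in the region
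\begin{equation}\label{region}
0\le\beta<1,\qquad 0<\alpha<\frac{2(1+\beta)}{L(1+2\beta)}.
\end{equation}
The best pair gives the asymptotic factor
\[
\rc=1-\frac{2}{\sqrt{3\kappa+1}},
\]
which was known for strongly convex quadratics \cite[Proposition~1]{LRP}. This factor is optimal among constant parameters. However, NAG is commonly run with varying momentum and with restarts \cite{OC}. Can switching between pairs in \eqref{region} improve on $\rc$, and by how much? What changes if the momentum may exceed one?

Some restriction on the schedule is needed for these questions to concern NAG in particular. With $\beta_n=0$ and stepsizes as large as $1/\mu$, Young's method \cite{Young} approaches the Chebyshev factor $\rho_{\rm Ch}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which no schedule can beat. The Heavy Ball method attains $\rho_{\rm Ch}$ locally \cite{Polyak}, also on $C^4$ PL functions \cite{KW}. For the restricted schedules studied here, the best bounds that we know from earlier work are $\rho_{\rm Ch}$ from below and $\rc$ from above. They leave the constant $c$ in $1-c/\sqrt\kappa$ anywhere between $2/\sqrt3$ and $2$. The lower bound for PL functions in \cite{YFL} and the exact rate of the standard tuning of NAG in \cite{PS} concern global behavior and do not decide this local question.

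Time-dependent parameters are known to help in related problems. Cyclic stepsizes speed up the Heavy Ball method when the spectrum has a gap \cite{GSDTP}. Pulsating friction gives arbitrarily fast exponential decay when the spectrum is discrete and known \cite{GGH}. The work closest to our first construction is that of Gouraud, Le Bris, Majka and Monmarch\'e \cite[Proposition~9]{GLMM} on Hamiltonian Monte Carlo for Gaussian targets. They optimize a cycle of undamped steps and one partial damping, and find that it beats constant friction. Our basic block and its damping coefficient are adapted from theirs. Varying the length of the undamped phase to avoid resonance is also an established idea in that field \cite{Mackenzie}.

\vspace{0.3cm}
\textbf{Our contribution.} We prove that the optimal worst-case local factor over all schedules with values in \eqref{region} is
\[
1-\frac{2}{\sqrt{3\kappa+1}}-\Theta\big(\kappa^{-5/6}\big),\qquad\kappa\to\infty .
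\]
The same holds over all fixed stepsizes with momentum in $[0,1]$. Thus the factor of \cite{FY} can be improved within these classes, but its leading constant cannot. The bound $1$ on the momentum is the exact threshold: under any larger bound, a schedule of period two improves the leading constant. For a fixed stepsize and unrestricted nonnegative momentum, we compute the optimal factor exactly for every $\kappa>1$. Its leading constant is $\sqrt{27/8}\approx1.837$.

The first lower bound compares the size of the iteration polynomial on $[\mu,L]$ with its logarithmic derivative at a negative argument. The exact formula uses the extremal potential of Lorentz's incomplete polynomials \cite{KL,SV,ST}. For $\alpha\le9/(8L+\mu)$, its lower bound is a form of the classical growth estimate for those polynomials. Larger stepsizes need a separate argument based on the location of the zeros.

\vspace{0.3cm}
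Section~\ref{Sec2} fixes the setting and states the theorems, and Section~\ref{Sec3} proves them. Section~\ref{Sec4} evaluates the closed formulas, and Section~\ref{Sec5} lists what remains open.

\section{Preliminaries and main results}\label{Sec2}

\subsection{Problem settings, notations, and properties}

Throughout, $0<\mu<L$ and $\kappa=L/\mu$.

\begin{definition}
The class $\mathcal F_{\mu,L}$ consists of all pairs $(f,x_*)$, in all dimensions $d$, with the following properties. The function $f$ is in $C^2(\R^d)$ and has a local minimum at $x_*$. For some $\nu>0$,
\[
\|\nabla f(x)\|^2\ge2\nu\big(f(x)-f(x_*)\big)\quad\text{for all $x$ near $x_*$}.
\]
Finally, the nonzero eigenvalues of $\nabla^2f(x_*)$ belong to $[\mu,L]$.
\end{definition}

Let $\mathcal S$ be the set of local minimizers with value $f(x_*)$. We use the following result of Rebjock and Boumal \cite[Theorem~2.16 and Corollary~2.17]{RB}: for $(f,x_*)\in\mathcal F_{\mu,L}$, the set $\mathcal S$ is a $C^1$ submanifold near $x_*$, with tangent space $\ker\nabla^2f(x_*)$ at $x_*$.

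\begin{definition}
The \emph{local factor} $\rho(\sigma)$ of a schedule is the infimum of all $\rho>0$ with the following property. For every $(f,x_*)\in\mathcal F_{\mu,L}$ there is a neighborhood $U$ of $x_*$ such that, for all $x^0,x^1\in U$, the iterates \eqref{NAG} converge to some $x_\infty\in\mathcal S$ and
\[
\limsup_{n\to\infty}\|x^n-x_\infty\|^{1/n}\le\rho .
\]
Here $\inf\emptyset=\infty$. For a class $\mathcal C$ of schedules, the \emph{optimal factor} is $\rho(\mathcal C)=\inf_{\sigma\in\mathcal C}\rho(\sigma)$.
\end{definition}

We study the following classes. Their members may depend on $\mu$ and $L$ and need not be periodic.
\begin{itemize}
\item $\cA$: every pair $(\alpha_n,\beta_n)$ satisfies \eqref{region}.
\item $\cB_q$, for $1\le q<\infty$: the stepsize is an arbitrary constant $\alpha>0$, and $0\le\beta_n\le q$.
\item $\cB_\infty$: the stepsize is an arbitrary constant $\alpha>0$, and $\beta_n\ge0$.
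\end{itemize}

On $f(x)=\lambda x^2/2$, step $n$ multiplies the vector $(x^n,x^n-x^{n-1})^\top$ by $A(1-\alpha_n\lambda)D(\beta_n)$, where
\[
A(t)=\begin{pmatrix}t&t\\ t-1&t\end{pmatrix},\qquad D(\beta)=\begin{pmatrix}1&0\\0&\beta\end{pmatrix}.
\]
The matrix $A(t)$ has determinant $t$. Its powers are linear combinations of $I$ and $A(t)$, so their two diagonal entries agree:
\begin{equation}\label{diag}
(A(t)^\ell)_{11}=(A(t)^\ell)_{22}=\tfrac12\Big[\big(t+\sqrt{t^2-t}\big)^\ell+\big(t-\sqrt{t^2-t}\big)^\ell\Big].
\end{equation}
If $x^0=x^1$, then $x^{n+1}=p_n(\lambda)x^1$, where
\begin{equation}\label{rec}
p_{-1}=p_0=1,\qquad p_n=(1-\alpha_n\lambda)\big((1+\beta_n)p_{n-1}-\beta_np_{n-2}\big).
\end{equation}
For $n\ge0$, the polynomial $p_n$ has degree $n$ and $p_n(0)=1$. If $\re\lambda\le0$, then $|1-\alpha_n\lambda|\ge1$, and induction gives $|p_n|\ge|p_{n-1}|\ge1$. Hence
\begin{equation}\label{zerofree}
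\text{all zeros of $p_n$ have positive real part.}
\end{equation}
We write $M_n=\max_{[\mu,L]}|p_n|$, and $\spr$ denotes the spectral radius.

\subsection{Main results}

The first theorem gives the exact order of the possible gain when the momentum is at most one.

\begin{thm}\label{thm1}
For $\kappa\ge100$, every $\sigma\in\cA\cup\cB_1$ satisfies
\[
\rho(\sigma)\ge\rc-24\,\kappa^{-5/6}.
\]
Conversely, there are absolute constants $c_0,\kappa_0>0$ such that, for each $\kappa\ge\kappa_0$, some periodic $\sigma\in\cA\cap\cB_1$ satisfies
\[
\rho(\sigma)\le\rc-c_0\,\kappa^{-5/6}.
\]
\end{thm}

Without an upper bound on the momentum, the fixed-stepsize problem has an exact solution.

\begin{thm}\label{thm2}
Let $\kappa>1$ and $\vartheta=\sqrt{3/(2\kappa+1)}$. Then
\[
\rho(\cB_\infty)=\rho_+:=\frac{1-\vartheta}{1+\vartheta}\sqrt{\frac{2+\vartheta}{2-\vartheta}}.
\]
The infimum is approached by periodic schedules with stepsize $\alpha_+=9/(8L+\mu)$. As $\kappa\to\infty$, we have $\rho_+=1-\sqrt{27/(8\kappa)}+O(1/\kappa)$.
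\end{thm}

An explicit family of period two lies between these regimes.

\begin{thm}\label{thm3}
Let $\kappa>1$ and $1\le q\le3+2\sqrt2$. Define
\[
s=\frac1{1+q+q^{-1}},\qquad\Delta=\sqrt{(1-s)^2+4s\kappa},\qquad\alpha=\frac{1+s}{L+s\mu},\qquad b=\frac{\Delta-1-s}{\Delta+1+s}.
\]
The schedule $\sigma\in\cB_q$ with stepsize $\alpha$ and momentum alternating between $qb$ and $b/q$ satisfies
\[
\rho(\sigma)\le\rho_q:=\sqrt{\frac{\kappa-1}{\kappa+s}\,b}=1-\frac{1+s}{2\sqrt{s\kappa}}+O(1/\kappa).
\]
If $q>1$, then $\rho_q<\rc$ and $(1+s)/(2\sqrt s)>2/\sqrt3$. Moreover, $\rho(\cA\cap\cB_1)<\rc$ for every $\kappa>1$.
\end{thm}

Finally, both lower bounds have a finite-horizon form on a single instance.

\begin{thm}\label{thm4}
Let $f(x)=\frac12\sum_{j=1}^d\lambda_jx_j^2$ with $\lambda_j=\frac{L+\mu}2+\frac{L-\mu}2\cos\frac{(2j-1)\pi}{2d}$, and let $x^0=x^1=d^{-1/2}(1,\dots,1)$. For $1\le n<d$,
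\[
\sqrt{2n+1}\,\|x^{n+1}\|\ge
\begin{cases}
(\rc-24\kappa^{-5/6})^n,&\text{if }\sigma\in\cA\cup\cB_1\text{ and }\kappa\ge100,\\
\rho_+^n,&\text{if }\sigma\in\cB_\infty .
\end{cases}
\]
\end{thm}

This instance does not depend on the schedule. The bounds therefore also hold when the parameters are chosen from the trajectory, at random, or with full knowledge of $f$, provided that the resulting sequence is in the stated class. In particular, they cover every restart rule that acts by setting $\beta_n=0$.

\section{Proof of main results}\label{Sec3}

\subsection{Technical lemmas}

We first reduce both directions to questions about quadratics. Part (i) is the usual splitting into tangential and normal directions, as in \cite{FY,KW}, applied to a whole period.

\begin{lemma}\label{lem:transfer}
{\rm(i)} Let $\sigma$ have period $N$, and put $\Pi(\lambda)=A(1-\alpha_N\lambda)D(\beta_N)\cdots A(1-\alpha_1\lambda)D(\beta_1)$. If
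\[
\varrho:=\max\Big\{\beta_1\cdots\beta_N,\ \max_{\lambda\in[\mu,L]}\spr\Pi(\lambda)\Big\}<1,
\]
then $\rho(\sigma)\le\varrho^{1/N}$.

{\rm(ii)} Let $\sigma$ be any schedule and $\rho>0$. If $M_n\ge\rho^n$ for all $n$, then $\rho(\sigma)\ge\rho$.
\end{lemma}

\begin{proof}
(i) Let $\Phi$ advance the pair $(x^1,x^1-x^0)$ by one period. It is a $C^1$ map that fixes each point of $\mathcal S\times\{0\}$. The eigenvalues of its Jacobian at $(x_*,0)$ are those of the matrices $\Pi(\lambda)$, where $\lambda$ runs over the eigenvalues of $\nabla^2f(x_*)$. Each of the $\dim\mathcal S$ zero eigenvalues contributes $1$ and $\beta_1\cdots\beta_N$.

Choose $C^1$ coordinates $(u,w)$ centered at $(x_*,0)$ in which $\mathcal S\times\{0\}$ is $\{w=0\}$, and write $\Phi=(\Phi_1,\Phi_2)$. Since $\Phi(u,0)=(u,0)$, the Jacobian at the origin is block triangular with an identity block of size $\dim\mathcal S$. Therefore $\spr\partial_w\Phi_2(0,0)\le\varrho$. Given $\varrho'\in(\varrho,1)$, there is a norm in which $\|\partial_w\Phi_2\|\le\varrho'$ on a product of small balls. On this set, for some $C$,
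\[
\|\Phi_2(u,w)\|\le\varrho'\|w\|,\qquad\|\Phi_1(u,w)-u\|\le C\|w\|.
\]
An orbit starting near enough to the origin thus stays in the set. It converges to a point of $\{w=0\}$, with error $O(\varrho'^k)$ after $k$ periods. The individual steps are locally Lipschitz and fix the limit, so the intermediate iterates obey the same estimate. Now let $\varrho'\downarrow\varrho$.

(ii) Suppose that $\rho(\sigma)<\rho'<\rho$. Testing on $f(x)=\lambda x^2/2$ shows that the closed sets
\[
E_k=\{\lambda\in[\mu,L]:|p_n(\lambda)|\le k\rho'^n\text{ for all }n\}
\]
increase to $[\mu,L]$. Let $T_n$ be the Chebyshev polynomial. When $E_k$ has positive measure $|E_k|$, the Remez inequality \cite[Theorem~5.1.1]{BE} states that
\[
M_n\le T_n\Big(\frac{2(L-\mu)}{|E_k|}-1\Big)\max_{E_k}|p_n| .
\]
Use $T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$ and take $n$th roots. Letting $n\to\infty$ and then $k\to\infty$ gives $\rho\le\rho'$, a contradiction.
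\end{proof}

Both lower bounds use a standard factorization in the half-plane $\HH=\{\re\zeta>0\}$. For $\mu<L'\le L$, put
\[
\phi_{L'}(\zeta)=\frac{\mu-L'\zeta^2}{1-\zeta^2},\qquad g(\zeta,\omega)=\log\left|\frac{\zeta+\bar\omega}{\zeta-\omega}\right|.
\]
The map $\phi_{L'}$ sends $\HH$ conformally onto the complement of $[\mu,L']$ in the Riemann sphere. It sends $1$ to $\infty$, and $i\R\cup\{\infty\}$ onto $[\mu,L']$. The function $g$ is positive on $\HH\times\HH$.

\begin{lemma}\label{lem:factor}
Let $\omega_j\in\HH$ be the preimages under $\phi_{L'}$ of the zeros of $p_n$ outside $[\mu,L']$, counted with multiplicity. There is a harmonic function $h\ge0$ on $\HH$ such that
\begin{equation}\label{factor}
\log|p_n(\phi_{L'}(\zeta))|=\log M_n+n\,g(\zeta,1)-S(\zeta),\qquad S(\zeta)=h(\zeta)+\sum_jg(\zeta,\omega_j).
\end{equation}
For real $\zeta>0$, we have $h'(\zeta)\le h(\zeta)/\zeta$, and $h(\zeta)/\zeta$ is nonincreasing.
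\end{lemma}

\begin{proof}
The rational function
\[
G(\zeta)=p_n(\phi_{L'}(\zeta))\Big(\frac{\zeta-1}{\zeta+1}\Big)^n\prod_j\frac{\zeta+\bar\omega_j}{\zeta-\omega_j}
\]
has no zeros or poles in $\HH$, and $|G|\le M_n$ on $i\R\cup\{\infty\}$. By the maximum principle, $h=\log(M_n/|G|)$ is nonnegative. The last two assertions follow from Harnack's inequality $|\nabla h(\zeta)|\le h(\zeta)/\re\zeta$.
\end{proof}

The next lemma shows that fast decay on $[\mu,L]$ forces a large logarithmic derivative on the negative axis. Put $\zeta_0=\kappa^{-1/2}$, so that $\phi_L(\zeta_0)=0$ and $\phi_L<0$ on $(\zeta_0,1)$.

\begin{lemma}\label{lem:slope}
For every schedule and every $\zeta$ with $2\zeta_0\le\zeta\le1/4$,
\[
-\log M_n\le\zeta_0\Big(\frac{d}{d\zeta}\log p_n(\phi_L(\zeta))+27n\zeta^2\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:factor} with $L'=L$, and let $\omega$ be one of the $\omega_j$. Direct computation gives
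\[
\frac{g(\zeta_0,\omega)}{\zeta_0}=\frac1{\zeta_0}\artanh\frac{2\zeta_0\re\omega}{|\omega|^2+\zeta_0^2}\ge\frac{2\re\omega}{|\omega|^2+\zeta_0^2},\qquad
\partial_\zeta g(\zeta,\omega)=\frac{2(|\omega|^2-\zeta^2)\re\omega}{|\omega^2-\zeta^2|^2}.
\]
Here $\omega\ne\zeta$ by \eqref{zerofree}. We claim that
\begin{equation}\label{green}
\partial_\zeta g(\zeta,\omega)\le g(\zeta_0,\omega)/\zeta_0+27\zeta^2 .
\end{equation}
If $|\omega|\le\zeta$, the left side is nonpositive.

Suppose that $\zeta<|\omega|\le1/2$. By \eqref{zerofree}, $\re\phi_L(\omega)>0$, which means $(1+\zeta_0^2)\re(\omega^2)<\zeta_0^2+|\omega|^4$. Hence $\re(\omega^2)\le(\zeta^2+|\omega|^2)/4$, and
\[
|\omega^2-\zeta^2|^2\ge|\omega|^4-\tfrac12\zeta^2|\omega|^2\ge(|\omega|^2-\zeta^2)(|\omega|^2+\zeta_0^2).
\]
This gives \eqref{green} without the last term.

If $|\omega|>1/2$, then $\partial_\zeta g\le2\re\omega/(|\omega|^2-\zeta^2)$. This exceeds $2\re\omega/(|\omega|^2+\zeta_0^2)$ by at most $2|\omega|\cdot\frac54\zeta^2/(\frac34|\omega|^4)\le27\zeta^2$. So \eqref{green} holds in all cases.

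There are at most $n$ points $\omega_j$, and $h'(\zeta)\le h(\zeta_0)/\zeta_0$. Thus $S'(\zeta)\le S(\zeta_0)/\zeta_0+27n\zeta^2$. Also $g(\zeta,1)=2\artanh\zeta$, so $\partial_\zeta g(\zeta,1)\ge g(\zeta_0,1)/\zeta_0$ by convexity. Differentiating \eqref{factor}, we obtain
\[
\frac d{d\zeta}\log p_n(\phi_L(\zeta))\ge\frac{n\,g(\zeta_0,1)-S(\zeta_0)}{\zeta_0}-27n\zeta^2 .
\]
The numerator equals $-\log M_n$, by \eqref{factor} and $p_n(0)=1$.
\end{proof}

The restrictions on the schedule enter through an upper bound for the same derivative.

\begin{lemma}\label{lem:speed}
Let $\sigma\in\cA\cup\cB_1$, and let $n\ge1$ satisfy $M_n\le1$. Put $\Lambda(\tau)=\frac{3L}4\frac{\tau^2}{1-\tau^2}$. Then
\[
\frac d{d\tau}\log p_n(-\Lambda(\tau))\le n(1+8\tau)\qquad\text{for }0<\tau\le1/4 .
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $\sigma\in\cA$, or $\sigma\in\cB_1$ with $\alpha\le4/(3L)$.} Put $\epsilon_k=1-\frac34\alpha_kL$. Since $\frac{3(1+\beta)}{2(1+2\beta)}=1+\frac{1-\beta}{2(1+2\beta)}$, we have
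\begin{equation}\label{eps}
-\tfrac12(1-\beta_k)\le\epsilon_k<1 .
\end{equation}
In this case all polynomials are evaluated at $-\Lambda(\tau)$, and a prime denotes $d/d\tau$. Let $m_k=1-p_{k-1}/p_k$ and $\gamma_k=\alpha_k\Lambda$. Then $m_0=0$, and \eqref{rec} becomes
\begin{equation}\label{ric}
\frac1{1-m_k}=\frac{p_k}{p_{k-1}}=(1+\gamma_k)(1+\beta_km_{k-1}),\qquad1+\gamma_k=\frac{1-\epsilon_k\tau^2}{1-\tau^2}.
\end{equation}
By \eqref{eps}, $(1-\epsilon_k\tau^2)(1+\beta_k\tau)\le1+\tau$. Induction therefore gives $0\le m_k\le\tau$. It also gives $0\le\Lambda\partial_\Lambda m_k\le m_k$, because
\[
\Lambda\partial_\Lambda m_k=(1-m_k)\Big(\frac{\gamma_k}{1+\gamma_k}+\frac{\beta_k\Lambda\partial_\Lambda m_{k-1}}{1+\beta_km_{k-1}}\Big)\le(1-m_k)(\gamma_k+\beta_km_{k-1})\le m_k .
\]
Set $\xi_k=m_k/\tau\in[0,1]$. Since $\tau\Lambda'=2\Lambda/(1-\tau^2)$, we get $-\xi_k\le\tau\xi_k'\le\frac{1+\tau^2}{1-\tau^2}\xi_k$. In particular,
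\begin{equation}\label{xi}
\tau(1-\tau)|\xi_k'|\le\xi_k .
\end{equation}
Define
\[
\delta_k=\Big(\log\frac{p_k}{p_{k-1}}\Big)',\qquad V_k=\frac{\xi_k'}{1+\xi_k},\qquad W_k=\max\{V_k,2\}.
\]
We will show that
\begin{equation}\label{storage}
\delta_k+W_k\le W_{k-1}+1+8\tau .
\end{equation}
Summing over $k\le n$ then proves the lemma in this case, since $W_0=2\le W_n$.

Write $\hat\xi=\beta_k\xi_{k-1}$ and $\hat V=\hat\xi'/(1+\hat\xi)$. From \eqref{ric},
\[
\frac{p_k}{p_{k-1}}(1+\xi_k)=\frac{(1+\tau)p_k/p_{k-1}-1}{\tau}=\frac{(1+\hat\xi)(1-\epsilon_kQ)}{1-\tau},\qquad Q=\frac{\tau(1+\tau\hat\xi)}{1+\hat\xi}\in(0,\tau].
\]
By \eqref{xi}, $\tau(1-\tau)|\hat V|\le1/2$. Hence
\[
Q'=\frac{1+2\tau\hat\xi-\tau(1-\tau)\hat V}{1+\hat\xi}\in[0,2].
\]
Taking logarithmic derivatives and using \eqref{eps}, we find
\[
\delta_k+V_k=\hat V+\frac1{1-\tau}-\frac{\epsilon_kQ'}{1-\epsilon_kQ}\le\hat V+\frac1{1-\tau}+(1-\beta_k).
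\]
Moreover,
\[
\hat V=\Big(1-\frac{1-\beta_k}{1+\hat\xi}\Big)V_{k-1}\le\Big(1-\frac{1-\beta_k}2\Big)W_{k-1}\le W_{k-1}-(1-\beta_k).
\]
Consequently $\delta_k+V_k\le W_{k-1}+1+8\tau$.

It remains to bound $\delta_k+2$. We have $0\le\gamma_k'\le3\tau/(1-\tau^2)^2\le4\tau$ and
\[
0\le m_{k-1}'=\xi_{k-1}+\tau(1+\xi_{k-1})V_{k-1}\le1+2\tau W_{k-1}.
\]
By \eqref{ric}, $\delta_k\le\gamma_k'+m_{k-1}'$. Since $(W_{k-1}-2)(1-2\tau)\ge0$, it follows that
\[
\delta_k+2\le3+4\tau+2\tau W_{k-1}\le W_{k-1}+1+8\tau .
\]
This proves \eqref{storage}.

\medskip
\emph{Case 2: $\sigma\in\cB_1$ with $c:=\frac34\alpha L>1$.} We regard momentum as a random restart, in the spirit of Kac's treatment of damping \cite{Kac}. Since $D(\beta)=\beta I+(1-\beta)D(0)$, expanding the matrix product gives
\begin{equation}\label{mix}
p_n(\lambda)=\E\prod_{j=1}^J\big(A(1-\alpha\lambda)^{\ell_j}\big)_{11}.
\end{equation}
Here $\ell_1+\dots+\ell_J=n$ are the lengths of the pieces obtained by cutting before step $k$ with probability $1-\beta_k$, independently for $2\le k\le n$. Their law does not depend on $\lambda$.

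Let $s=\alpha L-1>1/3$ and $R=s+\sqrt{s^2+s}$. Then $R/s\le3$ and $R\ge\frac34(1+s)=c$. The number $\chi=2s/R-1$ lies in $(-1,0)$, so \eqref{diag} gives
\[
(-1)^\ell(A(-s)^\ell)_{11}=\tfrac12R^\ell(1+\chi^\ell)\ge\tfrac12R^\ell(1+\chi)=R^\ell\,(s/R).
\]
Hence $1\ge|p_n(L)|\ge R^n\,\E(s/R)^J$. As $J\le n$, this implies $s\le1$, that is, $c\le3/2$. It also implies $\E\,3^{-J}\le c^{-n}$.

Now define $\theta>0$ by $\sinh^2\theta=\alpha\Lambda=c\tau^2/(1-\tau^2)$. By \eqref{diag} and \eqref{mix},
\[
p_n(-\Lambda)=\cosh^n\theta\;F(\theta),\qquad F(\theta)=\E\prod_{j=1}^J\cosh(\ell_j\theta).
\]
We have $F\ge1$, and $\log F$ is convex because $F$ is a positive combination of exponentials. For $\ell\ge1$, $e^{-\ell}\cosh\ell\le(1+e^{-2})/2\le3^{-1/2}$. By Jensen's inequality,
\[
\log F(1)\le n+\log\E\,3^{-J/2}\le n\big(1-\tfrac12\log c\big)\le nc^{-1/2}.
\]
Also $\theta\le4\tau/3\le1/3$ and $0<d\theta/d\tau\le\sqrt c\,(1-\tau^2)^{-3/2}$. Convexity bounds the derivative of $\log F$ at $\theta$ by $\log F(1)/(1-\theta)$. Therefore
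\[
\frac1n\frac d{d\tau}\log p_n(-\Lambda)\le\frac{\sqrt c\,\theta+(1-\theta)^{-1}}{(1-\tau^2)^{3/2}}\le(1+4\tau)\Big(1+\frac\tau2\Big)\le1+8\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
\emph{Lower bound.} Let $\kappa\ge100$ and $\sigma\in\cA\cup\cB_1$. By Lemma~\ref{lem:transfer}(ii), it suffices to prove
\begin{equation}\label{lb1}
M_n\ge\big(\rc-24\kappa^{-5/6}\big)^n\qquad\text{for all }n\ge1 .
\end{equation}
The base lies in $(0,1)$, so we may assume $M_n\le1$. The relation $\Lambda(\tau)=-\phi_L(\zeta)$ is equivalent to
\[
\tau^2=\frac{4(\zeta^2-\zeta_0^2)}{3+\zeta^2-4\zeta_0^2}.
\]
We evaluate at $\zeta=\kappa^{-1/3}$, where $2\zeta_0\le\zeta\le1/4$ and $\zeta_0^2/\zeta^2=\zeta$. The denominator is increasing in $\zeta$ and is at least $3$ at this point. Thus
\[
\tau\le\frac{2\zeta}{\sqrt3}\le\frac14,\qquad0<\frac{d\tau}{d\zeta}\le\frac2{\sqrt3}\frac{\zeta}{\sqrt{\zeta^2-\zeta_0^2}}\le\frac2{\sqrt3}(1+\zeta).
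\]
Lemmas~\ref{lem:slope} and~\ref{lem:speed} give
\[
-\frac1n\log M_n\le\zeta_0\Big(\frac2{\sqrt3}(1+\zeta)(1+10\zeta)+27\zeta^2\Big)\le\frac2{\sqrt{3\kappa}}+23\kappa^{-5/6}.
\]
Now \eqref{lb1} follows from $e^{-x}\ge1-x$ and $2/\sqrt{3\kappa}-2/\sqrt{3\kappa+1}\le\kappa^{-3/2}$.

\medskip
\emph{Upper bound.} We concentrate the damping in one step of each long block. Such a block contracts most eigencomponents faster than constant momentum does, but it resonates with a few. Mixing many block lengths spreads out the resonances.

Define
\[
\alpha=\frac4{3L}\big(1-2\kappa^{-1/2}\big),\quad a=\arcsin\sqrt{\alpha\mu},\quad K=\Big\lfloor\frac\pi{16}a^{-2/3}\Big\rfloor,\quad r=a+\frac{K^2a^3}6 .
\]
Then $a=2/\sqrt{3\kappa}+O(1/\kappa)$ and
\begin{equation}\label{gain}
e^{-r}=\rc-\Big(\frac{\pi^2}{1536}+o(1)\Big)a^{5/3}\qquad(\kappa\to\infty).
\end{equation}
Take $\kappa$ so large that $2Ka<\pi/2$, $2\sqrt a\le4Ka$ and $r\le\min\{2a,2\kappa^{-1/2}\}$. For each integer $m$ with $K<m\le2K$, block $m$ consists of $m$ steps with stepsize $\alpha$ and momenta
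\[
b_m,1,\dots,1,\qquad b_m=\frac{1-\sin ma}{1+\sin ma}.
\]
Its matrix is $B_m=A(t)^mD(b_m)$, where $t=1-\alpha\lambda$. Note that
\begin{equation}\label{bm}
-\log\sqrt{b_m}=\int_0^{ma}\frac{du}{\cos u}\ge ma+\frac{(ma)^3}6\ge mr .
\end{equation}
Let $N=\sum_{m=K+1}^{2K}m\ge K^2$. We claim that
\begin{equation}\label{claim}
\prod_{m=K+1}^{2K}\spr B_m\le e^{-Nr}\qquad\text{for all }\lambda\in[\mu,L].
\end{equation}

First suppose that $t=-s<0$. Then $s<1/3$, and $-A(t)$ has nonnegative entries. The spectral radius is monotone on nonnegative matrices, so
\[
(\spr B_m)^{1/m}\le s+\sqrt{s^2+s}\le\tfrac34(1+s)\le\tfrac34\alpha L=1-2\kappa^{-1/2}\le e^{-r}.
\]

Otherwise $t=\cos^2z$ with $a\le z\le\pi/2$. By \eqref{diag}, the eigenvalues of $B_m$ are $\xi\cos^mz$, where
\[
\xi^2-(1+b_m)\cos(mz)\,\xi+b_m=0 .
\]
Both roots have modulus at most $1$. They have modulus $\sqrt{b_m}$ if $|\cos mz|\le2\sqrt{b_m}/(1+b_m)=\cos ma$. Call $m$ \emph{resonant} if this inequality fails, and let $w$ be the sum of the resonant $m$ divided by $N$. From \eqref{bm} and $\cos z\le e^{-z^2/2}$,
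\[
\prod_m\spr B_m\le\exp\big(-N(z^2/2+r-rw)\big).
\]
It remains to show that $rw\le z^2/2$. This is clear if $w=0$ or $z\ge2\sqrt a$, so assume that neither holds.

A resonant $m$ satisfies $|mz-j\pi|<ma$ for some integer $j$. Since $z\ge a$, we have $1\le j<4Kz/\pi$. In particular $z>\pi/(4K)$. For each $j$, the integer $m$ is confined to an interval of length $4Ka/z\ge1$, which contains at most $8Ka/z$ integers. There are thus at most $32K^2a/\pi$ resonant values, and $w\le64Ka/\pi$. Using $K^3a^2\le(\pi/16)^3$, we conclude that
\[
rw\le\frac{128Ka^2}\pi\le\frac{\pi^2}{32K^2}\le\frac{z^2}2 .
\]
This proves \eqref{claim}.

The matrices $B_m$ need not commute, so we repeat each block $k\ge2$ times before passing to the next. The resulting schedule has period $kN$. Unitary triangularization shows that $\|B^k\|\le(k+1)\|B\|(\spr B)^{k-1}$ for every $2\times2$ matrix $B$. Hence
\[
\max_{\lambda\in[\mu,L]}\spr\Pi(\lambda)\le C(k+1)^Ke^{-(k-1)Nr},
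\]
with $C$ independent of $k$. By \eqref{bm}, the product of the momenta over one period is at most $e^{-2kNr}$. Given $\varepsilon>0$, the bound in Lemma~\ref{lem:transfer}(i) is therefore less than $e^{-r}+\varepsilon$ for large $k$. By continuity, this remains true when the momenta equal to $1$ are lowered slightly. Since $\alpha<4/(3L)$, the schedule then belongs to $\cA\cap\cB_1$. The theorem follows from \eqref{gain} with $\varepsilon=1/\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Take $L'=(2L+\mu)/3$ and write $\phi=\phi_{L'}$. Then
\[
\phi(\vartheta)=0,\qquad\phi(\sqrt3)=L,\qquad\phi(2)=1/\alpha_+ .
\]
The function $\phi$ decreases from $\mu$ to $0$ on $(0,\vartheta)$, and from $\infty$ to $L'$ on $(1,\infty)$. For distinct positive $\zeta$ and $\omega$, we have $g(\zeta,\omega)=2\artanh\min\{\zeta/\omega,\omega/\zeta\}$.

\medskip
\emph{Lower bound.} Let $\sigma\in\cB_\infty$. Substituting $1-\alpha\lambda=u^2$ in \eqref{rec} gives $p_n=u^nq_n(u)$, where
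\[
q_0=1,\qquad q_1=u,\qquad q_n=(1+\beta_n)uq_{n-1}-\beta_nq_{n-2}.
\]
Since $\beta_n\ge0$, the polynomial $q_n$ is a multiple of the characteristic polynomial of a real symmetric tridiagonal matrix. Its zeros are therefore real. Together with \eqref{zerofree}, this shows that all zeros of $p_n$ lie in $(0,1/\alpha]$. The zero $1/\alpha$ has multiplicity at least $n/2$.

By Lemma~\ref{lem:transfer}(ii), it suffices to prove
\begin{equation}\label{lb2}
M_n\ge\rho_+^n\qquad\text{for all }n\ge1 .
\end{equation}
Equation \eqref{factor} gives $\log M_n=S(\vartheta)-n\,g(\vartheta,1)$, while $\log\rho_+=\frac12g(\vartheta,2)-g(\vartheta,1)$. So \eqref{lb2} is equivalent to
\begin{equation}\label{goal}
S(\vartheta)\ge\tfrac n2\,g(\vartheta,2).
\end{equation}

If $\alpha\le\alpha_+$, the zero $1/\alpha$ has a preimage $\omega\in(1,2]$. Then $S(\vartheta)\ge\frac n2g(\vartheta,\omega)\ge\frac n2g(\vartheta,2)$.

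If $\alpha>\alpha_+$, all the $\omega_j$ lie in $(0,\vartheta)\cup(2,\infty)$. We compare the values of $S$ at $\vartheta$ and $\sqrt3$ term by term. The function $x\mapsto\log\artanh e^x$ is convex for $x<0$, because the Taylor coefficients of $\artanh$ are nonnegative. Hence
\[
\omega\mapsto\frac{g(\vartheta,\omega)}{g(\sqrt3,\omega)}=\frac{\artanh(\vartheta/\omega)}{\artanh(\sqrt3/\omega)}
\]
is nondecreasing on $[2,\infty)$, with limit $\vartheta/\sqrt3$. Let $\eta$ be its value at $2$, so that $\eta\le\vartheta/\sqrt3<1$. Then $g(\vartheta,\omega_j)\ge\eta\,g(\sqrt3,\omega_j)$ for $\omega_j>2$. The same holds for $\omega_j<\vartheta$, where $g(\vartheta,\omega_j)\ge g(\sqrt3,\omega_j)$. Lemma~\ref{lem:factor} gives $h(\vartheta)\ge(\vartheta/\sqrt3)h(\sqrt3)\ge\eta\,h(\sqrt3)$. Thus $S(\vartheta)\ge\eta\,S(\sqrt3)$. Finally, $|p_n(L)|\le M_n$ and \eqref{factor} yield
\[
S(\sqrt3)\ge n\,g(\sqrt3,1)=n\log(2+\sqrt3)=\tfrac n2\,g(\sqrt3,2).
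\]
Multiplying by $\eta$ proves \eqref{goal}.

\medskip
\emph{Upper bound.} Let $P_v(y)=v/(\pi(v^2+y^2))$ be the Poisson kernel. The function
\[
2P_1(y)-P_2(y)=\frac6{\pi(1+y^2)(4+y^2)}
\]
is a probability density on $\R$. Let $\mathfrak m$ be the image of this probability measure under $y\mapsto\phi(iy)$. It is supported in $[\mu,L']$. Define
\[
\Psi(\lambda)=\log|1-\alpha_+\lambda|+\int\log|1-\lambda/x|\,d\mathfrak m(x).
\]
For $\re\zeta\ge0$ and $v>0$, we have
\[
\phi(\zeta)-\phi(\omega)=\frac{(L'-\mu)(\omega^2-\zeta^2)}{(1-\zeta^2)(1-\omega^2)},\qquad\int_\R\log|\zeta^2+y^2|\,P_v(y)\,dy=2\log|\zeta+v| .
\]
So, up to an additive constant, $\Psi(\phi(\zeta))$ equals
\[
\log|4-\zeta^2|+4\log|\zeta+1|-2\log|\zeta+2|-2\log|1-\zeta^2|.
\]
The constant is fixed by $\Psi(\phi(\vartheta))=0$, and we obtain
\[
\Psi(\phi(\zeta))-2\log\rho_+=\log\left|\frac{(\zeta+1)^2(\zeta-2)}{(\zeta-1)^2(\zeta+2)}\right|=\log\left|\frac{\zeta^3-3\zeta-2}{\zeta^3-3\zeta+2}\right| .
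\]
The right side vanishes on $i\R$. It is nonpositive for $\zeta\ge\sqrt3$, where $\zeta^3-3\zeta\ge0$. These two sets cover $[\mu,L]\setminus\{L'\}$ under $\phi$, and $\Psi(L')=\lim_{\lambda\downarrow L'}\Psi(\lambda)$ by monotone convergence. Hence $\Psi\le2\log\rho_+$ on $[\mu,L]$.

Choose points $x_{k,1},\dots,x_{k,k}\in[\mu,L']$ whose empirical measures converge weakly to $\mathfrak m$, and put
\[
H_k(\lambda)=\prod_{j=1}^k(1-\alpha_+\lambda)(1-\lambda/x_{k,j}).
\]
If $\lambda_k\to\lambda$ along a subsequence, then $\limsup k^{-1}\log|H_k(\lambda_k)|\le\Psi(\lambda)$ along it. Indeed, replace each logarithm by its maximum with $-T$, pass to the limit by uniform continuity, and let $T\to\infty$. Taking for $\lambda_k$ a maximizer of $|H_k|$ on $[\mu,L]$ gives
\[
\limsup_{k\to\infty}\ \max_{[\mu,L]}|H_k|^{1/(2k)}\le\rho_+<1 .
\]
Two steps with stepsize $\alpha_+$ and momenta $0,\beta$ multiply the position by $(1-\alpha_+\lambda)(1-(1+\beta)\alpha_+\lambda)$, whatever the incoming velocity. Use $k$ such pairs with $\beta=1/(\alpha_+x_{k,j})-1$, which is positive because $L'<1/\alpha_+$. For the resulting schedule of period $2k$, the eigenvalues of $\Pi(\lambda)$ are $H_k(\lambda)$ and $0$, and the product of the momenta is $0$. Lemma~\ref{lem:transfer}(i) now gives $\rho(\cB_\infty)\le\rho_+$. The stated expansion follows from $\rho_+=1-\frac32\vartheta+O(\vartheta^2)$.
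\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
As $q$ increases from $1$ to $3+2\sqrt2$, the number $s$ decreases from $1/3$ to $1/7$. We will use
\[
\Delta^2-(1+s)^2=4s(\kappa-1),\qquad(\kappa+s)^2-\Delta^2=(\kappa-s)^2-(1-s)^2>0.
\]
In particular, $0<b<1$ and $\Delta<\kappa+s$. Put $t_+=1-\alpha\mu=(\kappa-1)/(\kappa+s)$. As $\lambda$ ranges over $[\mu,L]$, we have $t=1-\alpha\lambda=t_+y$ with $y\in[-s,1]$.

The two-step matrix $\Pi(\lambda)$ has determinant $t^2b^2$ and trace
\[
t\Big(t(1+b^2)-(1-t)\,b\,\frac{1-s}s\Big)=tb\,\psi(y),\qquad\psi(y)=2-\frac{1+s}s(1-y).
\]
To check the equality, divide by $t$. Both sides are then affine in $t$, and they agree at $t=0$. They also agree at $t=1$, since $b+b^{-1}=2+(1+s)^2/(s(\kappa-1))$.

Clearly $\psi\le2$ on $[-s,1]$. Moreover, for $y\ne0$ in this interval,
\[
\frac{1+s}s(1-y)\le\frac{(1+|y|)^2}{|y|}.
\]
For $y<0$ this follows from $|y|\le s$. For $y>0$ it follows from $(1+s)/s\le8$ and $(1+y)^2-8y(1-y)=(3y-1)^2$. Hence $|\psi(y)|\le|y|+|y|^{-1}$. The eigenvalues of $\Pi(\lambda)$ are $tb\,\xi$ with $\xi+\xi^{-1}=\psi(y)$, so $|\xi|\le|y|^{-1}$ and $\spr\Pi(\lambda)\le t_+b$. This bound also holds at $y=0$.

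The product of the two momenta is $b^2\le t_+b$, because
\[
1-b=\frac{2(1+s)}{\Delta+1+s}\ge\frac{1+s}{\kappa+s}=1-t_+ .
\]
Lemma~\ref{lem:transfer}(i) gives $\rho(\sigma)\le\sqrt{t_+b}=\rho_q$. The expansion of $\rho_q$ follows from $\Delta=2\sqrt{s\kappa}+O(\kappa^{-1/2})$.

At $s=1/3$, substitution gives $\rho_q=\rc$. Furthermore,
\[
\frac d{ds}\log(t_+b)=\frac{1-s}{s\Delta}-\frac1{\kappa+s}>0\qquad(1/7\le s\le1/3),
\]
and $(1+s)/(2\sqrt s)$ is strictly decreasing on this interval. This proves the two strict inequalities for $q>1$. At $q=1$ we have $b<1$ and $\alpha=4/(3L+\mu)<4/(3L)$. By continuity, $\sigma\in\cA\cap\cB_1$ when $q>1$ is close enough to $1$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
Let $a_0,\dots,a_n$ be the coefficients of $p_n$ in the Chebyshev basis of $[\mu,L]$. Since $n<d$, discrete orthogonality at the nodes $\lambda_j$ gives
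\[
\|x^{n+1}\|^2=\frac1d\sum_{j=1}^dp_n(\lambda_j)^2=a_0^2+\frac12\sum_{k=1}^na_k^2 .
\]
By the Cauchy--Schwarz inequality, $M_n\le\sum_k|a_k|\le\sqrt{2n+1}\,\|x^{n+1}\|$. Now apply \eqref{lb1} and \eqref{lb2}.
\end{proof}

\section{Numerical values}\label{Sec4}

For $q=3+2\sqrt2$, Theorem~\ref{thm3} has stepsize $8/(7L+\mu)$ and
\[
\rho_q=\frac{\sqrt{7\kappa+9}-4}{\sqrt{7\kappa+1}}.
\]
The table compares this factor with the other closed formulas. Its entries are evaluations of those formulas, not simulations.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\kappa=10$&$\kappa=10^2$&$\kappa=10^3$&$\lim\sqrt\kappa\,(1-\rho)$\\
\midrule
Constant parameters, $\rc$&0.6408&0.8847&0.9635&$2/\sqrt3\approx1.155$\\
Period two, $\rho_q$&0.5801&0.8546&0.9528&$4/\sqrt7\approx1.512$\\
Optimum over $\cB_\infty$, $\rho_+$&0.5466&0.8316&0.9435&$\sqrt{27/8}\approx1.837$\\
Chebyshev factor, $\rho_{\rm Ch}$&0.5195&0.8182&0.9387&$2$\\
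\bottomrule
\end{tabular}
\end{center}

All of these factors are local and asymptotic. The schedules approaching $\rho_+$ have long periods and momenta of size up to order $\kappa$, and we give no bound on their transients or on the size of their neighborhoods of convergence.

\section{Conclusion}\label{Sec5}

On $C^2$ PL functions, switching among the parameter pairs admitted in \cite{FY} lowers the worst-case local factor of NAG for every $\kappa>1$, but the largest possible gain is only of order $\kappa^{-5/6}$ as $\kappa\to\infty$. With a fixed stepsize, improving the leading constant $2/\sqrt3$ requires momentum above one, and the optimal constant over nonnegative momentum is $\sqrt{27/8}$. We have not determined the coefficient of $\kappa^{-5/6}$ in Theorem~\ref{thm1}, where our two constants are far apart, or the exact value of $\rho(\cB_q)$ for $1<q<\infty$.

\end{document}
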